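# Flooding Limits the Power of $d$ Choices in Large Entanglement Switches Without Per-Flow State

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Entanglement Generation Switch (EGS) that leaves its request queues at the nodes must schedule on reported queue lengths. We determine how much of the benefit of sampling $d\ge2$ queues survives when a fixed set of flows, a fraction $\alpha<1$ of the total, floods the switch and may report anything. We use the model of Yau, Vasantam and Vardoyan, with identical Poisson honest flows, uniform sampling, exponential service, and back-off at least as fast as service. The number of flows $n$ tends to infinity at a fixed load $1-\delta\ge1/2$. Their serve-the-longest policy is unstable once $(1-\alpha)^{d-1}<1-\delta$. Among all policies with $o(n)$ bits of memory, the best worst-case long-run mean queue length of the honest flows is
$$\frac{\alpha}{\delta}+\log_d\frac{\ln(e+1/\delta)}{\ln(e+\alpha/\delta)}+O(1).$$
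A memoryless policy that caps the reports attains this value. With $O(n)$ bits, the optimum drops to $\log_d\ln(1/\delta)+O(1)$ for every $\alpha<1$, as if nobody flooded. The additive constants depend only on $d$ and the ratio of back-off rate to service rate.

## I. Introduction

Quantum networks supply entangled states to distant nodes. In one near-term design the nodes share a hub, the EGS, which contains a limited number of Bell state analyzers. Yau, Vasantam and Vardoyan [1] proposed keeping the request queue of each *flow*, or pair of nodes, at the nodes themselves. A free analyzer queries $d$ random flows and serves the one with the longest queue. This policy is called SLQ($d$).

One reason they give for this design is fairness: because the switch solicits the requests, a node should not be able to capture the analyzers by flooding. Their analysis concerns identical flows, so it does not test this expectation.

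For $d=1$ the expectation is correct. At load $1-\delta$, an honest flow has mean queue length of order $1/\delta$ whatever the others do. For $d\ge2$, the equilibrium found in [1] has the far smaller mean of about $\log_d\ln(1/\delta)$. That gain comes from favouring long queues, however, and a flooding flow can always show a long queue. We ask how much of the gain *any* policy can retain.

We keep the homogeneous model of [1], with fixed $d\ge2$, load at least $1/2$, and back-off at least as fast as service. A fixed, unknown fraction $\alpha$ of the flows may report arbitrary lengths. We measure the long-run mean queue length of the other flows under the worst attack, as $n\to\infty$. Our contributions are as follows.

- SLQ($d$) loses stability when $(1-\alpha)^{d-1}<1-\delta$. In heavy traffic, a flooding fraction of about $\delta/(d-1)$ suffices (Proposition 1).
- Every policy with $o(n)$ bits of memory has mean honest queue length at least $(1-\delta)\alpha/\delta$, for each fixed $d$. We sharpen this to the formula in the abstract (Theorem 1). The bound covers policies that use flow labels, a clock and secret randomness.
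- Capping the reports attains the formula, with no memory. A single cap, chosen without knowing $\alpha$, is optimal within a factor $1+o(1)$ as $\delta\to0$ (Theorem 2).
- A number of bits per flow that depends only on $d$ and $\delta$ restores the flood-free optimum up to an additive constant (Theorem 3). The memory assumption in Theorem 1 therefore cannot be weakened to $O(n)$.

Section II gives background. Section III contains the model and the proofs, Section IV evaluates the bounds numerically, and Section V concludes.

## II. Background and Related Work

### A. The SLQ($d$) Policy

In [1], the analyzers act as $m$ exponential servers of rate $\mu$. A server whose $d$ sampled queues are all empty backs off for an exponential time of rate $\gamma$ and then samples again. The authors recommend $\gamma>\mu$ and use $\gamma=\mu$ as their default. For $\gamma=\mu$, their equilibrium fraction $x_j$ of queues with at least $j$ jobs satisfies
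$$x_0=1,\qquad x_{j+1}=1-\big(1-(1-\delta)x_j\big)^{1/d}.\tag{1}$$

### B. Related Work

SLQ($d$) is the scheduling counterpart of routing to the shortest of $d$ queues [2], [3]. Alanyali and Dashouk [4] derived (1) for a wireless scheduler and proved convergence to it by monotonicity, an approach we adapt in Theorem 2. Dieker and Suk [5] let $d$ grow with $n$. All flows in these works are honest.

Fair queueing [6] protects flows by keeping per-flow state, and CHOKe [7] approximates that protection without it. The closest lower bound we know is due to Das et al. [8], who show that enforcing approximately max-min fair *rates* at a router requires per-flow state. In our setting SLQ(1) already protects rates with no state, and the obstruction concerns delay. Queue-length scheduling is also known to transfer the delays of heavy-tailed traffic to other flows [9]. Gamarnik, Tsitsiklis and Zubeldia [10] bound the delay of symmetric dispatchers with limited memory and communication, without an adversary.

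Our proofs use several existing ideas. Theorem 1 combines a union bound over memory states, as in [11], with the sampling of mixed strategies [12] and a workload comparison of the kind used for Ross's conjecture [13]. Theorem 3 uses Border's condition for implementing service probabilities [14]. It tests reports against their known distribution, in the spirit of [15], and charges flows only during congestion, as in [16]. Its covariance argument comes from robust statistics [17].

## III. Model and Flooding Analysis

### A. Model and Assumptions

There are $n$ flows and $1\le m\le n$ servers. We fix $d\ge2$ and $\kappa=\gamma/\mu\ge1$, and choose the time unit so that $m\mu=n$. The arrival rate $\lambda$ of an honest flow is then the load that the switch would carry if all flows were honest. We assume $1/2\le\lambda<1$ and put $\delta=1-\lambda$. The system starts empty.

A *round* occurs whenever a server finishes a job or a back-off. If $Y(t)$ is the fraction of busy servers, rounds occur at rate $n\nu(t)$, where
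$$\nu=Y+\kappa(1-Y)\in[1,\kappa].$$
Each round samples $d$ flows uniformly with replacement, and each sampled flow reports a queue length. The switch either starts a job of one *sampled* flow with a positive report, or lets the round *fail*, in which case the server backs off.

A *policy with $M$ bits* has a state in $\{0,1\}^M$. In each round it sees this state, the time, $Y$, and the sampled labels and reports. It then chooses its action and its next state, possibly at random. It may also update its state at deterministic times. It knows all parameters, and its computation is unrestricted.

An *attack* selects at time zero a possibly random set $\mathcal A$ of $a=\lfloor\alpha n\rfloor$ *flooding* flows, where $0\le\alpha<1$. The switch is not told this set. A flooding flow may report any non-negative integer, based on the entire past and present state. When served, it supplies a job with the usual service distribution. The set $\mathcal H$ of the other $h=n-a$ flows is *honest*. These flows have independent Poisson arrivals and report their true numbers $Q_f(t)$ of waiting jobs.

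Write $\langle g\rangle=\limsup_{t\to\infty}t^{-1}\int_0^tg$. The performance of a policy is
$$L_n=\sup_{\text{attacks}}\langle q\rangle,\qquad q(t)=\frac1h\,\mathbb E\sum_{f\in\mathcal H}Q_f(t).$$
By Little's law, the corresponding mean waiting time is $L_n/\lambda$. We set
$$z=\frac\alpha\delta,\qquad \ell(\alpha)=\log_d\frac{\ln(e+1/\delta)}{\ln(e+z)}\ \ge0.$$
The letter $C$ denotes constants that depend only on $d$ and $\kappa$. All limits in $n$ keep $\alpha$ and $\delta$ fixed.

**Proposition 1.** *Under SLQ($d$), $L_n=\infty$ whenever $\lambda>(h/n)^{d-1}$.*

*Proof.* Let every flooding flow report more than every honest flow, and put $b=(h/n)^d$. A round serves a flooding flow with probability $1-b$, and an honest flow with probability at most $b$. In expectation, at most $nt+m$ jobs start by time $t$, and at most a fraction $b$ of them are honest. Hence $hq(t)\ge\lambda ht-b(nt+m)$, which grows linearly. ∎

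**Remark 1.** This attack needs no false reports, since submitting enough requests has the same effect. The attack in Theorem 1 may also lower its reports, which amounts to withdrawing requests. It observes the honest queues and the past rounds, but not the switch's memory.

### B. A Lower Bound for Sublinear Memory

**Theorem 1.** *Every sequence of policies with $M_n=o(n)$ bits satisfies*
$$\liminf_{n\to\infty}L_n\ge\frac{\lambda\alpha}{\delta}\tag{2}$$
*and*
$$\liminf_{n\to\infty}L_n\ge\frac\alpha\delta+\ell(\alpha)-C.\tag{3}$$
*Without any restriction on memory, $L_n\ge\ell(0)-C$.*

The intuition is as follows. Each flooding flow sends the report that earns it the highest service rate. The spare capacity $\delta n$ is shared among $\alpha n$ such flows, so this rate averages at most $\lambda+\delta/\alpha$. With little memory, the switch cannot offer honest flows a better rate, nor time its offer to match their own arrivals. An honest flow then does no better than an M/M/1 queue with service rate $\lambda+\delta/\alpha$.

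By the *history* we mean $\mathcal A$ together with all past arrivals, server events, samples, reports and decisions. It excludes the switch's state. Let $s_f(t)$ be the rate at which jobs of $f$ start, given the history, and let $\bar s(t)=a^{-1}\mathbb E\sum_{f\in\mathcal A}s_f(t)$.

**Lemma 1.** *Let $\alpha>0$ and $M_n=o(n)$, and fix an integer $R\ge1$. For all large $n$ there is an attack with the following property. Let $E_f$, $f\in\mathcal H$, be events that, given $\mathcal A$, are independent and have a common probability $p$. They may depend on the future and on auxiliary randomness. Then for every $t$,*
$$\frac1h\,\mathbb E\sum_{f\in\mathcal H}\mathbf 1_{E_f}s_f(t)\le p\,\bar s(t)+\varepsilon(t),\qquad \varepsilon(t)=C'\,\frac{1+q(t)}R,\tag{4}$$
*where $C'$ depends only on $d,\kappa,\alpha$.*

*Proof.* **The attack.** Choose $\mathcal A$ uniformly. Given the history before $t$, suppose each flooding flow has a distribution on $\{0,\dots,R\}$ from which it independently draws its report.

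A *scenario* $\omega$ consists of a switch state drawn from its conditional law given the history, a uniform position in $\{1,\dots,d\}$, and $d-1$ uniformly sampled flows with their reports. Let $\phi_f(x,\omega)$ be the probability that the policy serves $f$ when $f$ is inserted at that position with report $x$. Set it to zero if $f$ already occurs in $\omega$. Define
$$g_f(x)=d\nu\,\mathbb E_\omega\phi_f(x,\omega),\qquad \sigma_f=\max_{0\le x\le R}g_f(x).$$
Thus $g_f(x)$ is the rate at which report $x$ earns service in rounds that sample $f$ exactly once. It does not depend on the report distribution of $f$ itself.

The payoffs $g_f$ define a finite game among the flooding flows. Every finite game has a mixed Nash equilibrium [18]. Let the flooding flows play one at every instant. A measurable choice exists because the equilibrium correspondence has a closed graph and compact values.

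Rounds that sample $f$ more than once have rate at most $\kappa d^2/n$, and $s_f\le d\kappa$ always. Therefore
$$s_f\ge\sigma_f\quad(f\in\mathcal A),\qquad s_f\le\sigma_f+\frac{\kappa d^2}n+d\kappa\,\mathbf 1\{Q_f>R\}\quad(f\in\mathcal H).\tag{5}$$

**A short description of $\sigma$.** Draw $J=R^2(R+1)$ conditionally independent scenarios. Define $\hat\sigma_f$ like $\sigma_f$, using the average over these scenarios and counting as zero any scenario that contains a report above $R$. A scenario contains such a report with probability at most $dq(t)/R$. Bounding the largest of the $R+1$ sampling errors by their Euclidean norm gives
$$\mathbb E|\hat\sigma_f-\sigma_f|\le d\kappa\Big(\sqrt{\tfrac{R+1}J}+\frac{dq(t)}R\Big)=d\kappa\,\frac{1+dq(t)}R .$$
For fixed $t$, the whole vector $\hat\sigma\in[0,d\kappa]^n$ is determined by $Y$ and the $J$ scenarios. It therefore lies in a deterministic set of size at most
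$$\Sigma_n=(m+1)\big(1+2^{M_n}d\,(n(R+1))^{d-1}\big)^J=e^{o(n)}.$$

Suppose that a random vector $\xi\in[-1,1]^n$ satisfies
$$\mathbb E\,e^{\theta\,v\cdot\xi}\le e^{n\theta^2/8}\qquad\text{for all }v\in[0,1]^n,\ \theta\in\mathbb R.\tag{6}$$
Summing exponential moments over the possible values of $\pm\hat\sigma$ and optimizing $\theta$ gives $\mathbb E|\hat\sigma\cdot\xi|\le d\kappa\sqrt{n\ln(2\Sigma_n)/2}=o(n)$. This requires no independence between $\xi$ and $\hat\sigma$. Hence, for large $n$ and all $t$,
$$\frac1n\,\big|\mathbb E\,\sigma\cdot\xi\big|\le d\kappa\,\frac{2+dq(t)}R.\tag{7}$$

**Two applications.** Hoeffding [19] proved that $\mathbb Ee^{\theta(X-\mathbb EX)}\le e^{\theta^2/8}$ for $X\in[0,1]$, and that sampling without replacement does not increase the exponential moments of a sum. Thus (6) holds for both
$$\xi_f=\mathbf 1\{f\in\mathcal H\}(\mathbf 1_{E_f}-p)\qquad\text{and}\qquad\xi_f=\mathbf 1\{f\in\mathcal A\}-a/n.$$
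The first choice lets us replace $\mathbf 1_{E_f}$ by $p$ in $\mathbb E\sum_{\mathcal H}\mathbf 1_{E_f}\sigma_f$. For the second,
$$\sigma\cdot\xi=\frac{ah}n\Big(\frac1a\sum_{\mathcal A}\sigma_f-\frac1h\sum_{\mathcal H}\sigma_f\Big),$$
so we may then replace the honest average of $\sigma$ by the flooding average. By (7), both errors have the form allowed in (4). Combining this with (5) proves the lemma. ∎

The second lemma shows that short queues are rare unless many rounds fail. It holds for every policy and every attack.

**Lemma 2.** *Suppose that the long-run expected rate of failed rounds is at most $\varphi n$, and that $\varphi^{d^{-j}}\le\beta\le1/2$ for an integer $j\ge1$. Then*
$$G_j:=\Big\langle\frac1h\,\mathbb E\sum_{f\in\mathcal H}(j-Q_f)_+\Big\rangle\le\frac{4\beta n}h .$$

*Proof.* Let $nU_i$ be the number of honest flows with at most $i$ jobs. Put $u_i=\langle\mathbb EU_i\rangle$ and $u_{-1}=0$. Rounds that sample only such flows have rate at least $nU_i^d$. Each of them either fails or serves an honest queue of length at most $i$.

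Since the queues start empty, those services cannot outnumber the arrivals to honest queues of length at most $i-1$. Jensen's inequality therefore gives $u_i^d\le\varphi+u_{i-1}$. By induction, using $3^{1/d}\le2$, we get $u_i\le2\varphi^{d^{-i-1}}$. Hence
$$\frac hn\,G_j\le\sum_{i<j}u_i\le2\sum_{l\ge0}\beta^{d^l}\le4\beta.\qquad∎$$

*Proof of Theorem 1.* We may pass to a subsequence on which $L_n$ is bounded. First let $\alpha>0$ and use the attack of Lemma 1. Then $\langle\varepsilon\rangle\to0$ as $R\to\infty$, uniformly in $n$.

**Conservation of work.** Since $q(t-u)\ge q(t)-\lambda u$, finiteness of $\langle q\rangle$ implies $q(t)=O(\sqrt t)$. Honest jobs therefore start at long-run rate $\lambda h$. Jobs finish at rate $nY\le n$, and the numbers started and finished differ by at most $m$. It follows that
$$\langle\bar s\rangle\le\lambda+\delta n/a=c+o(1),\qquad c:=\lambda+1/z.\tag{8}$$
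The same count shows that the rate of failed rounds, divided by $n$, is
$$\kappa\langle1-\mathbb EY\rangle=\kappa\Big(\delta+\frac an\langle\lambda-\bar s\rangle\Big)\le2\kappa\delta\tag{9}$$
for large $R$. The last step uses (4) with $p=1$, which gives $\langle\lambda-\bar s\rangle\le\langle\varepsilon\rangle$.

**Comparison with an M/M/1 queue.** We construct the history as follows. Give each honest job an independent exponential *size* of mean one. The most recently arrived waiting job of flow $f$ loses size at rate $s_f(t)$. When its size reaches zero, a round serving $f$ occurs, with its other details drawn from their conditional law. All other events occur at their own rates.

By memorylessness this construction has the correct law, and, given the history, each waiting job has mean residual size one. The last-come-first-served order is only bookkeeping and does not affect queue lengths.

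Fix $j\ge0$, and call a job *high* if it finds at least $j$ waiting jobs on arrival. Flow $f$ holds $(Q_f-j)_+$ high jobs, so their total residual size $V_f$ has mean $\mathbb E(Q_f-j)_+$.

Fix $T\le t$. Let $W_f(u)$ be the total size arriving to $f$ in $[t-u,t]$, and let $\tau_f$ maximize $W_f(u)-cu$ over $u\in[0,T]$. Put
$$v(T)=\mathbb E\max_{u\le T}\big(W_f(u)-cu\big),\qquad p(u)=\mathbb P(\tau_f>u).$$
Given $\mathcal A$, the variables $\tau_f$ are independent and identically distributed. On every sample path,
$$V_f(t)\ge W_f(\tau_f)-\int_0^{\tau_f}s_f(t-u)\,du-W_f^{\rm low},$$
where $W_f^{\rm low}$ is the total size of the jobs that arrive in $[t-T,t]$ and are not high. Moreover,
$$\mathbb EW_f(\tau_f)=v(T)+c\int_0^Tp(u)\,du,\qquad \mathbb EW_f^{\rm low}=\lambda\int_{t-T}^t\mathbb P(Q_f(s)<j)\,ds .$$

Apply (4) at time $t-u$ with $E_f=\{\tau_f>u\}$. Average over $f$ and $t$, and use (8) together with $Q=j+(Q-j)_+-(j-Q)_+$. This yields
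$$L_n\ge j+v(T)-(1+T)G_j-T\big(\langle\varepsilon\rangle+o(1)\big).\tag{10}$$

As $T\to\infty$, $v(T)$ increases to the stationary mean workload of an M/M/1 queue with unit mean job size and speed $c$. That value is $\lambda/(c-\lambda)=\lambda z$. Taking $j=0$ and letting $n$, $R$ and $T$ tend to infinity, in this order, proves (2).

**The additive term.** Write $\ell=\ell(\alpha)$. If $\alpha>1/2$, or $\ell<4$, or $2\kappa\delta>(e+1/\delta)^{-1/2}$, then $\ell\le C$. In these cases (3) follows from (2), because $\lambda z\ge z-1$.

Otherwise take $j=\lfloor\ell\rfloor-3$. Then $d^{-j}\ge8d^{-\ell}$, so $(2\kappa\delta)^{d^{-j}}\le(e+z)^{-4}$. By (9) and Lemma 2,
$$G_j\le8(e+z)^{-4}.$$
If $z\le1$, then (10) with $T=0$ proves (3).

If $z>1$, put $\theta=1/(4z)$. The process $e^{\theta(W_f(u)-cu)}$ is a supermartingale with mean
$$\exp\Big(u\theta\Big(\frac{\lambda\theta}{1-\theta}-\frac1z\Big)\Big)\le e^{-u/(6z^2)}.$$
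Its maximal inequality gives
$$\lambda z-v(T)\le\mathbb E\sup_{u\ge T}(W_f(u)-cu)_+\le4z\,e^{-T/(6z^2)}.$$
For $T=24z^3$ this is at most one, and $(1+T)G_j\le C$. Now (10) proves (3).

Finally, let $\alpha=0$. The failure rate is then $\kappa\delta n$, and the same choice of $j$ gives $L_n\ge j-G_j\ge\ell(0)-C$, with no assumption on memory. For general $\alpha$, a uniformly random $\mathcal A$ whose members behave honestly gives the same bound. ∎

### C. Equilibrium State of the Capped Policy

The policy SLQ($d,K$) replaces every report above the integer $K\ge1$ by $K$. It serves the earliest sampled flow among those with the largest capped report, provided that report is positive.

**Theorem 2.** *If $K\ge\ell(\alpha)+2$, then SLQ($d,K$) satisfies*
$$\limsup_{n\to\infty}L_n\le\frac\alpha\delta+K+7.\tag{11}$$
*If $(1-\alpha)^d<\delta$, then SLQ($d,1$) satisfies*
$$\limsup_{n\to\infty}L_n\le\frac{\lambda\alpha}{\delta-(1-\alpha)^d}.\tag{12}$$

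The choice $K=\lceil\ell(\alpha)\rceil+2$ matches (3) up to an additive constant. The choice $K=\lceil\ell(0)\rceil+2$ works for every $\alpha$ and exceeds the lower bound by at most $\log_d\ln(e+z)+C$. This is a vanishing fraction of the bound as $\delta\to0$, uniformly in $\alpha$. By (12), the bound (2) becomes exact as $d\to\infty$.

*Proof.* **The worst attack.** Let $\hat Q$ be the chain of honest queues when rounds have constant rate $n$ and every flooding flow reports $K$.

A round preserves the coordinatewise order of honest queues. Indeed, suppose a flow is served in the larger configuration and has the same length in the smaller one. Its competitors' capped reports are no larger there, so it is served there too. The true rounds can be thinned to a Poisson process of rate $n$, and additional rounds only remove jobs. Thus $\hat Q$ dominates $Q$ under every attack.

Let $Z_f\ge K-1$ have the same arrivals as $\hat Q_f$, and lose a job whenever $Z_f\ge K$ and $f$ is the first sample. The processes $Z_f-K+1$ are independent M/M/1 queues of load $\lambda$. Start them in equilibrium and set $\hat Q(0)=Z(0)$. Then $Q\le\hat Q\le Z$ at all times.

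In particular $\hat Q(t)$ is stochastically below $\hat Q(0)$. By monotonicity its law decreases in $t$, and so
$$L_n\le\frac1h\,\mathbb E\sum_{f\in\mathcal H}\hat Q_f(t)\qquad\text{for every fixed }t.\tag{13}$$

**Mean-field equations.** Let $x_j$ be the number of honest queues with at least $j$ jobs, divided by $n$. Put $u_j=x_0-x_{j+1}$, $u=u_{K-1}$ and $\sigma=1+u+\dots+u^{d-1}$. A queue at the cap is served exactly when it is sampled and all earlier samples are below the cap, which happens at rate $\sigma$. The drift of $x$ is therefore
$$\dot x_j=\lambda(x_{j-1}-x_j)-\begin{cases}u_j^d-u_{j-1}^d,&1\le j<K,\\ \sigma(x_j-x_{j+1}),&j\ge K.\end{cases}\tag{14}$$

This drift is Lipschitz in the supremum norm. Each jump changes one coordinate by $1/n$, so the martingale term at time $t$ has mean squared Euclidean norm at most $2t/n$. The initial state converges by the Glivenko–Cantelli theorem. Gronwall's inequality then gives convergence on finite time intervals to the solution of (14) with $x_0=1-\alpha$. The mean queue lengths converge too, by the geometric bound supplied by $Z$.

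The limiting solution decreases in $t$, so it tends to a summable equilibrium $x$. By (13), $\limsup L_n\le\sum_{j\ge1}x_j/x_0$.

**The equilibrium.** Summing the equilibrium equations gives
$$u_j^d=u_0^d+\lambda u_{j-1}\quad(1\le j<K),\qquad \sigma x_j=\lambda x_{j-1}\quad(j\ge K),\tag{15}$$
and $\lambda(1-\alpha)=u^d-u_0^d+\sigma x_K$. Also $\sigma(\alpha+x_K)=\sigma(1-u)=1-u^d$. With $g=\sigma-\lambda\ge\delta+u$, we obtain
$$\alpha g=\delta-u_0^d,\qquad \limsup L_n\le K-1+\lambda/g.\tag{16}$$
Since $u_0\le1-\alpha$, this proves (12).

For (11), suppose that $1/g>z+8$. Then $2u\le2g\le(e+z)^{-1/2}$. From (15) and $\lambda\ge1/2$ we have $2u_{j-1}\le(2u_j)^d$. As $d^K\ge4d^{\ell(\alpha)}$, it follows that
$$u_0^d\le(2u)^{d^K}\le(e+1/\delta)^{-2}\le\delta^2.$$
Now (16) gives $\alpha g\ge\lambda\delta$, so $1/g\le z/\lambda\le z+2$, a contradiction. Thus $1/g\le z+8$, and (11) follows from (16). ∎

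### D. Recovering the Power of $d$ Choices with Per-Flow State

**Theorem 3.** *There are policies, not depending on $\alpha$, with at most $b(d,\delta)\,n$ bits of memory, such that for every $\alpha<1$,*
$$\limsup_{n\to\infty}L_n\le\ell(0)+C.$$

By the last assertion of Theorem 1, no amount of memory improves this by more than a constant.

The difficulty is that congestion lengthens honest queues too, so a long queue is not evidence of flooding. Our policy issues *credits* when it cannot deliver the service it intended. Net of credits, an honest queue evolves as if there were no attack. The switch then restricts flows whose net queues repeatedly contribute to congestion.

**The nominal queue.** Put $\Lambda=2^d(2d+1)^2$ and $\epsilon=1/(8\Lambda)$. We may assume $\delta\le\epsilon$, since otherwise Theorem 2 suffices. Let $K\ge2$ be the least integer with $2^{-d^{K-1}}\le\delta/2$, so that $K\le\ell(0)+C$. Set $\beta_{K-1}=4\epsilon$ and $\beta_{j-1}=\Lambda\beta_j^d$. Then $\Lambda\beta_j\le1/2$ for all $j$, and $\beta_0\le\delta/2$. Define the increasing rates
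$$\rho_0=0,\qquad\rho_j=2^d\beta_j^{d-1}\quad(1\le j<K),\qquad\rho_K=1+\epsilon.$$

Put $\theta=1-\delta/4$ and $D=\theta d$. The *nominal chain* has a queue length $X$ and a *level* $y\le\min(X,K)$. Jobs arrive at rate $\lambda$ and visits occur at rate $D$. A visit removes one job with probability $\rho_y/D$ and then resets $y$ to $\min(X,K)$.

This chain is irreducible, and it is positive recurrent because $\rho_K>\lambda$. Let $\pi_j$ be the stationary probability of level $j$. Conservation of jobs gives $\sum_j\pi_j\rho_j=\lambda$. For $x\in[0,1]$, define
$$F(x)=\max\Big\{\sum_jb_j\rho_j:\ 0\le b_j\le\pi_j,\ \sum_jb_j\le x\Big\},\qquad G(x)=\theta\big(1-(1-x)^d\big).$$

**Lemma 3.** *$F(x)<G(x)$ for all $x\in(0,1]$.*

*Proof.* Consider the queue length just after each visit. Visits are Poisson, so its stationary probability of the value $j<K$ is $\pi_j$. Crossing down from $j$ requires a service at level $j$. Crossing up from $j-1$ is guaranteed by two arrivals before the next visit, which has probability at least $(2d+1)^{-2}$. Balancing the crossings gives
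$$\pi_{j-1}\le(2d+1)^2\rho_j\pi_j=\Lambda\beta_j^{d-1}\pi_j\le\pi_j/2\qquad(1\le j<K).$$

Let $w_j=\pi_0+\dots+\pi_j$. From $\lambda\le(1+\epsilon)(1-w_{K-1})+w_{K-1}/2$ we get $w_{K-1}\le4\epsilon$. By induction, $\pi_j\le\beta_j$ and $w_j\le2\pi_j$ for all $j<K$. Thus $w_j^d\le\rho_j\pi_j$ for $1\le j<K$, and $w_0^d\le\delta/2$. In both cases,
$$F(1-w_j)=\lambda-\sum_{i\le j}\pi_i\rho_i<\theta-w_j^d\le G(1-w_j).$$
Also $F(1)=\lambda<G(1)$ and $F(0)=G(0)=0$. Between these points $F$ is linear and $G$ is concave. ∎

Set $\zeta=\frac13\min_{x\ge\pi_K}(G(x)-F(x))$. Then $0<\zeta\le\delta/4$.

**The policy.** The construction uses large integers $Z$, $B$ and $T$, which will depend only on $d$ and $\delta$. For each flow, the switch stores a level $y_f\le K$, a credit $B_f\le B$, and a status, *trusted* or *restricted*. Initially all flows are trusted and $y_f=B_f=0$.

The *target rate* $r_f$ is $\rho_{y_f}$ for a trusted flow and $\lambda+\zeta$ for a restricted flow. The *alarm* is on when
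$$\sum_{j=0}^K\Big|\sum_{f\text{ trusted}}\big(\mathbf 1\{y_f=j\}-\pi_j\big)\Big|>\zeta n.\tag{17}$$

Using its knowledge of $\nu$, the switch thins the rounds into *regular* rounds of rate $\theta n$ and *repayment* rounds of rate $\delta n/4$. All other rounds fail. A given flow is sampled in regular rounds at rate $D_n=D+O(1/n)$. Its *net length* $X_f$ is the positive part of its report minus its credit. The rules are as follows.

1. In a regular round with the alarm off, choose at most one sampled flow, in such a way that each flow $f$ is chosen at rate $r_f$. Serve it if $X_f\ge1$.
2. In a regular round with the alarm on, give each sampled trusted flow one credit with probability $r_f/D_n$. If the first sample was already restricted and has $X_f\ge1$, serve it with probability $r_f/\theta$.
3. After a regular round, set $y_f=\min(X_f,K)$ for each sampled flow, using its net length after any service or credit. Restrict any flow whose credit has reached $B$.
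4. In a repayment round, serve the first sample if its credit and report are positive, and subtract one credit.
5. In each unit interval $[i,i+1)$, record a *snapshot* of all levels and statuses at the first instant, if any, when the alarm is on. After $Z$ snapshots, run the test below and erase them.
6. Time is divided into *periods* of length $T$. At the start of each, erase the snapshots and trust every flow with $B_f<B$.

For the test, let $c_j\in\{-1,1\}$ be the sign of the $j$th inner sum in (17) at a given snapshot. Each flow trusted at that snapshot receives $\sum_jc_j(\mathbf 1\{y_f=j\}-\pi_j)$ points. The test restricts every flow whose total $S_f$ over the $Z$ snapshots exceeds $\zeta Z/2$.

The number of bits per flow depends only on $K$, $Z$ and $B$.

*Proof of Theorem 3.* **Step 1: Rule 1 can be implemented.** Regard each sample tuple as a supply and each target rate as a demand. By the max-flow min-cut theorem, the required choice exists if and only if
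$$\frac1n\sum_{f\in S}r_f\le G(x),\qquad x=|S|/n,$$
for every set $S$ of flows. If $x\le\pi_K$, the left side is at most $\rho_Kx=F(x)$.

Otherwise, let $n'$ flows be trusted. Suppose $S$ contains $ne_j$ trusted flows of level $j$ and $ne_*$ restricted flows. The numbers $b_j=\min(e_j,\pi_jn'/n)+e_*\pi_j$ satisfy $b_j\le\pi_j$ and $\sum_jb_j\le x$. Since the alarm is off and $\rho_j\le2$,
$$\sum_je_j\rho_j+e_*(\lambda+\zeta)\le\sum_jb_j\rho_j+3\zeta\le F(x)+3\zeta\le G(x).$$

**Step 2: Alarms are rare and credits are small.** In a test, the scores sum to more than $\zeta Zn$, and each is at most $2Z$. More than $\zeta n/4$ flows therefore exceed the threshold. Each of them was trusted at some snapshot of this test and stays restricted until the period ends.

A period thus contains at most $4/\zeta$ tests. The alarm is on for at most $Z'=(4/\zeta+1)Z$ time units per period, on every sample path.

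In expectation a flow receives at most $2Z'$ credits per period. An honest flow with positive credit is repaid at rate $\delta/4$. Hence
$$\langle\mathbb EB_f\rangle\le B\,\langle\mathbb P(B_f>0)\rangle\le\frac{8BZ'}{\delta T}.\tag{18}$$

**Step 3: Honest net queues have uniformly light tails.** An honest flow has $Q_f=X_f+B_f$ and $y_f\le X_f$. Whether or not the alarm is on, $X_f$ rises at rate $\lambda$ and, when positive, falls at rate $r_f$.

Fix $1<\varrho<1+\zeta$ and let $V=\varrho^{X_f}(1+\mathbf 1\{y_f<K\})$. Suppose $X_f>K$. If $y_f=K$, then $r_f\ge\lambda+\zeta$, so the drift of $V$ is at most
$$V(\varrho-1)\big(\lambda-(\lambda+\zeta)/\varrho\big).$$
If $y_f<K$, the next regular sample at least halves $V$, so the drift is at most $V(\lambda(\varrho-1)-1/2)$. Both coefficients of $V$ are negative. For $X_f\le K$ the drift is bounded. Therefore
$$\sup_t\mathbb E\varrho^{X_f(t)}\le C_1,\tag{19}$$
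where $C_1$ depends only on $d$ and $\delta$.

**Step 4: Few honest flows are restricted.** Fix a period and an integer $N$. Let $\mathcal H_0$ consist of the honest flows with $X_f\le N$ at the start of the period. By (19), the expected fraction of honest flows outside $\mathcal H_0$ is at most $C_1\varrho^{-N}$.

An honest flow can have credit $B$ during this period only if it received $B$ credits over this and the previous period, or was the first sample in fewer than $B$ repayment rounds of the previous period. This has probability at most
$$4Z'/B+\mathbb P\big(\mathrm{Poisson}(\delta T/4)<B\big).\tag{20}$$

It remains to control the tests, whose snapshot times the attack can influence. Condition on the past at the start of the period. For the analysis, let a copy of each honest pair $(X_f,y_f)$ follow the true pair while $f$ is trusted, and continue as an independent nominal chain afterwards. Denote its level by $\hat y_f$, and put
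$$\chi_{fj}(t)=\mathbf 1\{\hat y_f(t)=j\}-\pi_j,\qquad \Gamma_{jk}(s,t)=\frac1h\sum_{f\in\mathcal H_0}\chi_{fj}(s)\chi_{fk}(t).$$

Let $\Pi$ be the stationary law of the nominal chain. Started from a state $x$, that chain has law at most $\Pi/\Pi(x)$ at all times. Ergodicity and dominated convergence then give a non-increasing function $\psi$, tending to zero, such that
$$|\mathbb E\chi_j(s)\chi_k(t)|\le\psi(|t-s|)$$
for every nominal chain started with $X\le N$. The function $\psi$ does not depend on $Z$, $B$, $T$ or $n$.

Under every attack, the jump rates of any two copies differ by $O(1/n)$ from those of two independent nominal chains. This is because $D_n-D=O(1/n)$ and two given flows are sampled together at rate $O(1/n)$. The pair can thus be coupled to two independent nominal chains throughout the period, with error probability $O(T/n)$. Consequently $\Gamma_{jk}(s,t)$ has variance $o(1)$ and mean at most $\psi(|t-s|)+o(1)$ in absolute value.

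Apply Chebyshev's inequality on a time grid of mesh $\tau$. With probability $1-o(1)$, at most $3d\tau n$ levels change in each cell of the grid. Letting $\tau\to0$ slowly, we obtain with probability $1-o(1)$ that
$$|\Gamma_{jk}(s,t)|\le\psi\big((|t-s|-1)_+\big)+o(1)\qquad\text{for all }j,k,s,t\text{ simultaneously}.$$
These errors are uniform over attacks and periods.

The snapshot times of a test satisfy $|t_i-t_{i'}|\ge|i-i'|-1$. For any such times and any signs, the scores $\hat S_f$ of the copies therefore obey
$$\frac1h\sum_{f\in\mathcal H_0}\hat S_f^2\le(K+1)^2\sum_{i,i'=1}^Z\psi\big((|i-i'|-2)_+\big)+o(1)=\eta_ZZ^2+o(1),$$
where $\eta_Z\to0$ as $Z\to\infty$. A flow that is still trusted when the test is run has $S_f=\hat S_f$. By Markov's inequality, the at most $4/\zeta$ tests newly restrict at most $(16\eta_Z/\zeta^3+o(1))h$ flows of $\mathcal H_0$.

Choose $N$, $Z$, $B$ and $T$ large, in this order. For any prescribed $\eta>0$ and all large $n$, the expected fraction of honest flows that are restricted is then at most $\eta$ at all times. We can also make (18) at most one.

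**Step 5: The mean queue length.** Let $W_f=(X_f-K)_+$. A trusted flow at level $K$ has $r_f=1+\epsilon$, so the drift of $W_f^2$ is at most
$$2W_f(\lambda-r_f)+3\le-2\epsilon W_f+4W_f\,\mathbf 1\{y_f<K\text{ or }f\text{ restricted}\}+3 .$$
If $y_f<K$, then $W_f$ is at most the number of arrivals since the last regular sample of $f$, or since time zero if there was none. This number has mean at most $\lambda/D_n\le1$.

By (19) and the Cauchy–Schwarz inequality, the honest average of $\mathbb E[W_f\mathbf 1\{f\text{ restricted}\}]$ is at most one when $\eta$ is small enough in terms of $d$ and $\delta$. Averaging the drift over honest flows and time now bounds the mean of $W_f$ by $11/(2\epsilon)$. Adding the credits gives $L_n\le K+6/\epsilon+1$ for all large $n$. ∎

## IV. Numerical Results

The default configuration in [1] has 21 nodes, 200 flows and load $0.9$. Some node belongs to 20 of these flows. If those flows flood, Proposition 1 shows that SLQ(3) is unstable at this load, and that SLQ(2) is unstable at every higher load.

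The table gives mean honest queue lengths for large $n$, with $\gamma=\mu$ and load $0.99$. The entries are evaluations of formulas, not simulations. The SLQ(2) row comes from (1) and Proposition 1. The SLQ(2, 2) row is the mean of the equilibrium (15)–(16), which bounds the performance under every attack.

| Flooding fraction $\alpha$ | 0 | 0.02 | 0.1 | 0.3 |
|---|---|---|---|---|
| SLQ(1) | 99 | 99 | 99 | 99 |
| SLQ(2) | 2.48 | $\infty$ | $\infty$ | $\infty$ |
| SLQ(2, 2) | 3.52 | 4.27 | 10.87 | 30.68 |
| Lower bound (2) | 0 | 1.98 | 9.90 | 29.70 |

Without flooding, a cap of two costs about one job per flow. At $\alpha=0.1$ and $\alpha=0.3$, it comes within one job of a bound that holds for every fixed $d$ and every policy with sublinear memory.

## V. Conclusion

Keeping queues at the nodes does not by itself protect a switch that favours long queues. In the large homogeneous model with $\gamma\ge\mu$, a flooding fraction $\alpha$ imposes a mean honest queue length of at least $(1-\delta)\alpha/\delta$ on every policy with sublinear memory. Capping the reports is optimal among these policies up to an additive constant. Linear memory suffices to remove the long-run cost of flooding, again up to an additive constant.

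Theorem 3 is an existence result. Its constants are large, it uses the honest arrival rate, and its queue-length guarantee is only a long-run average. It remains open how the necessary number of bits per flow grows as $\delta\to0$. We have also not treated slow back-off, heterogeneous honest flows, or flooding sets that change over time.
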